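\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FH}{\mathfrak{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sn}[1]{\|#1\|_{\sharp}}

\begin{document}

\title{Complex Fractional Ornstein--Uhlenbeck Processes with Two Clocks: L\'evy Area and Canonical Rough Paths for Hurst Parameter $H\in(0,\frac14]$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least squares estimator for the complex fractional Ornstein--Uhlenbeck process is undefined when $H\le\frac14$. We show that this obstruction depends on how the clocks of the two coordinates of the noise are related. For independent fractional Brownian motions with $H\in(0,\frac12)$, each run with its own clock, we give an explicit necessary and sufficient condition for the L\'evy areas to exist. The same condition is equivalent to the convergence of all iterated integrals of the polygonal approximations, and to their convergence as rough paths. Suitable clocks satisfy it for every $H>0$. When $H\le\frac14$ it forces the clocks to be mutually singular. We compute the critical Hurst parameter for Bernoulli and lognormal clocks, and prove strong consistency and asymptotic normality of the estimator for periodic clocks satisfying the condition.
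\end{abstract}

\noindent\textbf{AMS classification:} 60G22; 60L20; 60G57; 62M09

\section{Introduction and main results}

Least squares estimation for a multi-dimensional equation with fractional noise requires the integral of one coordinate against another. Such integrals cease to exist when the noise is too rough. The simplest example is the complex Ornstein--Uhlenbeck process
\begin{equation}\label{ou}
\dif Z_t=-\gamma Z_t\,\dif t+\dif\zeta_t,\qquad Z_0=0,\qquad \gamma=\lambda-\mathrm{i}\omega,\quad\lambda>0,
\end{equation}
where $\zeta=(B^1+\mathrm{i}B^2)/\sqrt2$ and $B^1,B^2$ are independent fractional Brownian motions (fBms) with Hurst parameter $H$. The least squares estimator
\begin{equation}\label{lse}
\hat\gamma_T=\gamma-\frac{\int_0^T\bar Z_t\,\dif\zeta_t}{\int_0^T|Z_t|^2\,\dif t}
\end{equation}
was studied by \citet{CHW} for $H\in[\frac12,\frac34)$ and by \citet{AACZ} for $H\in(\frac14,\frac12)$. Its numerator is a double Wiener--It\^o integral with kernel
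\[
\psi_T(t,s)=e^{-\bar\gamma(t-s)}\1_{\{0\le s\le t\le T\}} .
\]
Using an inner product formula for functions of bounded variation, \citet{AACZ} find that this kernel has infinite norm when $H\le\frac14$. They locate the divergence in the term
\begin{equation}\label{divergent}
\iint_{[0,T]^2}|t-s|^{2H-1}\,|t-s|^{2H-1}\,\dif s\,\dif t .
\end{equation}

Each coordinate of the noise contributes one of the two factors in \eqref{divergent}. This suggests a question. Is the threshold $\frac14$ imposed by the roughness of the coordinates, or does it arise because they run on the same clock? We answer it by determining exactly which clocks allow the integral to exist.

A \emph{clock} is a continuous, strictly increasing function $\phi$ on $[0,T]$ with $\phi(0)=0$. We identify it with its Stieltjes measure $\mu$. Given $d\ge2$, clocks $\phi_1,\dots,\phi_d$ and independent fBms $B^1,\dots,B^d$ with Hurst parameter $H\in(0,\frac12)$, put
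\[
X_t=\big(B^1_{\phi_1(t)},\dots,B^d_{\phi_d(t)}\big).
\]
Let $\FH_i$ be the completion of the step functions on $[0,T]$ for the inner product $\langle\1_{[0,s]},\1_{[0,t]}\rangle=\E[X^i_sX^i_t]$, complexified when needed. For an interval $I$ and $i\ne j$, define the \emph{energies}
\begin{equation}\label{energy}
\En_{ij}(I)=\iint_{I^2}|\phi_i(t)-\phi_i(s)|^{2H-1}|\phi_j(t)-\phi_j(s)|^{2H-1}\mu_i(\dif s)\mu_j(\dif t)
\end{equation}
and $\En(I)=\sum_{i<j}\En_{ij}(I)$.

For a partition $\pi$ of $[0,T]$ with mesh $|\pi|$, let $X^\pi$ be the piecewise linear interpolation of $X$. For a word $w=i_1\cdots i_n$ in the letters $1,\dots,d$, set
\[
S^{\pi,w}_{s,t}=\int_{s<u_1<\dots<u_n<t}\dif X^{\pi,i_1}_{u_1}\cdots\dif X^{\pi,i_n}_{u_n},
\qquad A^\pi_{ij}=\tfrac12\big(S^{\pi,ij}_{0,T}-S^{\pi,ji}_{0,T}\big).
\]
The $A^\pi_{ij}$ are the L\'evy areas of the polygon $X^\pi$.

\begin{theorem}\label{main}
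Let $H\in(0,\frac12)$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\En([0,T])<\infty$.
\item[(ii)] $\psi_T\in\FH_i\otimes\FH_j$ for all $i\neq j$.
\item[(iii)] For all $i\ne j$, the areas $A^\pi_{ij}$ are tight along some sequence of partitions with $|\pi|\to0$.
\item[(iv)] For every word $w$, $S^{\pi,w}_{0,T}$ converges in $L^2$ as $|\pi|\to0$.
\item[(v)] For every $p>1/H$, the lifts $(S^{\pi,w})_{|w|\le\lfloor p\rfloor}$ converge in probability, in the $p$-variation metric, to a geometric $p$-rough path as $|\pi|\to0$.
\end{enumerate}
When they hold, the limits $S^w_{0,T}$ and $A_{ij}$ satisfy
\begin{equation}\label{rate}
\E\big|S^w_{0,T}-S^{\pi,w}_{0,T}\big|^2\le C_w\sum_{I\in\pi}\En(I),
\qquad
\E\big|A_{ij}-A^\pi_{ij}\big|^2\ge\frac{H^2}{4}\sum_{I\in\pi}\En_{ij}(I),
\end{equation}
where the sums run over the cells of $\pi$ and $C_w$ does not depend on $\pi$.
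\end{theorem}

Theorem~\ref{clocks} below shows that (i) can hold for arbitrarily small $H$. By (v) and Lyons' continuity theorem \citep[Chapter 10]{FVbook}, the Wong--Zakai approximations of every equation $\dif Y=V(Y)\,\dif X$ with $V\in C_b^\infty$ then converge, with no renormalization.

\begin{remark}
For $\phi_i(t)=t$, condition (i) reads $H>\frac14$, which is the threshold of \citet{CQ}. Convergence rates in that case are studied by \citet{NTU}, \citet{FR} and \citet{Huber}. For standard fBm with $H\le\frac14$, rough path lifts can be constructed by other procedures \citep{LV,Unt,NT}. However, no such lift is local, that is, determined on each interval by the increments in that interval \citep{CF,Han}. The lift in Theorem~\ref{main} is local by construction.

The general criteria for Gaussian processes do not cover Theorem~\ref{main} when $H\le\frac14$. Those of \citet{FV} and \citet{FGGR} require each covariance to have finite $\rho$-variation for some $\rho<2$. That of \citet{GK} requires H\"older regularity above $\frac14$. A change of clock alters neither the $p$-variation of a coordinate nor the $\rho$-variation of its covariance, and these are infinite for $p<1/H$ and $\rho<1/(2H)$. The gain here comes entirely from the relation between the clocks.
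\end{remark}

The main difficulty is that (i) is a condition on the second level alone, with no room in the exponent, whereas (v) involves at least $\lfloor1/H\rfloor$ levels. We overcome it with the next estimate.

Fix a partition $\pi$ of an interval $U$ into cells $I_1<\dots<I_n$. Write $X(I)$ for the increment over an interval $I$, and $x^i_k=X^i(I_k)$. A \emph{grid interval} $K=[s,t]$ is a union of consecutive cells, and we abbreviate $S^w_K=S^{\pi,w}_{s,t}$. For polynomials $F,G$ in the variables $x^i_k$, put
\[
\sn{G}=\max_{\alpha}\|\partial^\alpha G\|_{L^2},\qquad
[F]=\sup\big\{|\E[FG]|:\ \sn{G}\le1\big\},
\]
where $\alpha$ ranges over all multi-indices, including $0$. A word is \emph{mixed} if it contains two different letters.

\begin{proposition}\label{key}
Suppose that $\En(U)\le1$ and $\mu_i(U)\le1$ for all $i$. For each $N$ there is a constant $C=C(N,d)$ such that, for every grid interval $K$ and every word $w$ with $|w|\le N$,
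\[
\sn{S^w_K}\le C,\qquad\text{and}\qquad [S^w_K]\le C\,\En(K)\quad\text{if $w$ is mixed}.
\]
\end{proposition}

The second bound is linear in the energy, so it can be summed over the cells of a partition without loss. Its proof builds on two earlier ideas. The sign of the covariance away from the diagonal is exploited by \citet{FGGR}. Induction on the word length through Gaussian derivatives is used by \citet{GK}, who note in their Remark 2.8 that the expectations of longer words limit the method. Integration by parts, in place of their Poincar\'e inequality, lets us control these expectations at every level.

We give two applications. The first describes which clocks have finite energy. Take $T=1$. The \emph{Bernoulli clock} with parameter $p\in(0,1)$ is the probability measure that gives the left half of each dyadic interval a fraction $p$ of that interval's mass. The \emph{lognormal clock} with parameter $\beta\in[0,1)$ is the dyadic multiplicative cascade whose independent weights $W$ are lognormal with $\E W=1$ and $\operatorname{Var}(\log W)=2\beta\log2$. An fBm run with an independent clock of this kind is the multifractal model of \citet{MFC}.

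\begin{theorem}\label{clocks}
Write $\En=\En([0,1])$, and let $d=2$ in (i)--(iii).
\begin{enumerate}
\item[(i)] For any two clocks, $\En<\infty$ when $H>\frac14$, and
\[
\lim_{H\downarrow1/4}(4H-1)\,\En=2\int\sqrt{\dif\mu_1\,\dif\mu_2},
\]
which is twice their Hellinger affinity. If $\En<\infty$ for some $H\le\frac14$, then $\mu_1$ and $\mu_2$ are mutually singular.
\item[(ii)] For Bernoulli clocks with parameters $p_1,p_2$, we have $\En<\infty$ if and only if
\[
(p_1p_2)^{2H}+\big((1-p_1)(1-p_2)\big)^{2H}<1 .
\]
\item[(iii)] For independent lognormal clocks with parameters $\beta_1,\beta_2$, put $\beta=\beta_1+\beta_2$ and
\[
H_c=\frac{1}{2+\beta+\sqrt{4+\beta^2}} .
\]
Then $\En<\infty$ almost surely if $H>H_c$, and $\En=\infty$ almost surely if $H\le H_c$.
\item[(iv)] For every $d$ there are $d$ clocks such that $\En<\infty$ for all $H\in(0,\frac12)$.
\end{enumerate}
\end{theorem}

Taking $p_1=1-p_2$ in (ii) shows that every number in $(0,\frac14]$ is the critical Hurst parameter of some pair of clocks.

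The second application returns to \eqref{ou}, now with $\zeta=(X^1+\mathrm{i}X^2)/\sqrt2$. Let $Z^\pi$ be the solution driven by the interpolated noise $\zeta^\pi$.

\begin{theorem}\label{estimator}
Let $H\in(0,\frac12)$.
\begin{enumerate}
\item[(i)] The integrals $\int_0^T\bar Z^\pi_t\,\dif\zeta^\pi_t$ converge in $L^2$ as $|\pi|\to0$ if and only if $\En([0,T])<\infty$. In that case, let $\Xi_T$ be the limit minus its expectation, and define $\hat\gamma_T$ by \eqref{lse} with numerator $\Xi_T$.
\item[(ii)] Suppose that $\phi_i(t+1)=\phi_i(t)+\phi_i(1)$ for $t\ge0$ and $i=1,2$, and that $\En([0,1])<\infty$. As $n\to\infty$ through the integers, $\hat\gamma_n\to\gamma$ almost surely, and $\sqrt n(\hat\gamma_n-\gamma)$ converges in law to a centered Gaussian vector.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\phi_i(t)=t$ and $H>\frac14$, $\Xi_T$ is the double Wiener--It\^o integral of $\psi_T$, so $\hat\gamma_T$ is the estimator of \citet{AACZ}. As in their setting, the centering depends on the unknown $\gamma$. We do not compute the limiting covariance in (ii).
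\end{remark}

Section~\ref{hilbert} describes the spaces $\FH_i$ and interprets the energy. Proposition~\ref{key} is proved in Section~\ref{moments} and Theorem~\ref{main} in Section~\ref{existence}. Section~\ref{applications} contains the two applications, and the Appendix contains two auxiliary estimates.

Below, $C$ denotes constants that need not be the same at each occurrence. We write $v_i(I)=\mu_i(I)^{2H}=\E[X^i(I)^2]$. By hypercontractivity we mean the equivalence of the $L^q$ norms, $1\le q<\infty$, on Gaussian polynomials of bounded degree.

\section{Hilbert spaces associated with time-changed fBm}\label{hilbert}

Extend each clock to an increasing homeomorphism of $\R$, and extend functions on $[0,T]$ by zero. Call a pair $a<b$ a \emph{chord}, and define a measure on chords by
\[
J_i(\dif a,\dif b)=H(1-2H)\,\mu_i([a,b])^{2H-2}\,\mu_i(\dif a)\mu_i(\dif b).
\]
For $r<b$ we have
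\begin{equation}\label{marginal}
\int_{a<r}H(1-2H)\,\mu_i([a,b])^{2H-2}\mu_i(\dif a)=H\mu_i([r,b])^{2H-1},
\end{equation}
and symmetrically for the right endpoint. Hence the chords with $b\in I$ and $a$ to the left of $I$ have mass $\frac12v_i(I)$, and
\begin{equation}\label{variance}
J_i\{\text{chords with exactly one endpoint in }I\}=v_i(I).
\end{equation}
It follows that, for real step functions,
\begin{equation}\label{inner}
\langle f,g\rangle_{\FH_i}=\int\big(f(b)-f(a)\big)\big(g(b)-g(a)\big)\,J_i(\dif a,\dif b).
\end{equation}
Indeed, both sides agree when $f=g=\1_I$, and these values determine a symmetric bilinear form on step functions. Formula \eqref{inner} is the classical Gagliardo form of the Sobolev norm of order $\frac12-H$ in the variable $\phi_i(t)$. For $\phi_i(t)=t$ it is the formula of \citet{AACZ} after one more integration by parts. Keeping only the chords with $a<0$ gives
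\begin{equation}\label{ltwo}
\|f\|_{\FH_i}^2\ge H\phi_i(T)^{2H-1}\|f\|^2_{L^2(\mu_i)} .
\end{equation}

For a function $h$ of two variables, put $\Box h=h(b,b')-h(b,a')-h(a,b')+h(a,a')$. For step functions, \eqref{inner} gives
\begin{equation}\label{tensor}
\|h\|^2_{\FH_i\otimes\FH_j}=\iint|\Box h|^2\,J_i(\dif a,\dif b)\,J_j(\dif a',\dif b').
\end{equation}
As in \eqref{ltwo}, this norm dominates a multiple of the norm of $L^2(\mu_i\otimes\mu_j)$. A Cauchy sequence $h_n$ therefore has a subsequence converging almost everywhere to some $h$, and then $\Box h_n\to\Box h$ in $L^2(J_i\otimes J_j)$. Thus $\FH_i\otimes\FH_j$ is a space of functions on which \eqref{tensor} holds. The same applies to $\FH_i$ and \eqref{inner}.

Two chords \emph{cross} if $a<a'<b<b'$ or $a'<a<b'<b$. Their \emph{overlap} is $[a,b]\cap[a',b']$.

\begin{lemma}\label{crossing}
Let $i\ne j$ and let $I$ be an interval.
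\begin{enumerate}
\item[(a)] The crossing pairs with overlap in $I$ have $J_i\otimes J_j$-mass $H^2\En_{ij}(I)$.
\item[(b)] $\En_{ij}$ is superadditive, and $v_i(I)v_j(I)\le\En_{ij}(I)$.
\item[(c)] Split $I$ at an interior point $c$, and let $D_{ij}(I)$ be the part of \eqref{energy} where $s$ and $t$ lie on opposite sides of $c$. Then
\[
0<D_{ij}(I)\le\frac{v_i(I)v_j(I)}{2H^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), integrate out the two outer endpoints by \eqref{marginal}. The two possible orders give the two halves of $I^2$. In (b), superadditivity is clear, and the integrand in \eqref{energy} is at least $(\mu_i(I)\mu_j(I))^{2H-1}$. For (c), bound the integrand by $|\phi_i(s)-\phi_i(c)|^{2H-1}|\phi_j(t)-\phi_j(c)|^{2H-1}$ and integrate.
\end{proof}

If an interval $U$ is split in two repeatedly, with mesh tending to zero, then
\begin{equation}\label{tree}
\En_{ij}(U)=\sum_ID_{ij}(I)\le\frac1{2H^2}\sum_Iv_i(I)v_j(I),
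\end{equation}
where the sums run over the intervals of all generations. Put $m=\mu_1+\dots+\mu_d$. Halving the $m$-mass at each step yields
\begin{equation}\label{above}
\En(U)\le C\,m(U)^{4H}\qquad\text{if }H>\tfrac14 .
\end{equation}

We now turn to the kernel of the area. Let $\kappa(s,t)=\frac12\sgn(t-s)$ on $[0,T]^2$. Let $\kappa_\pi$ be obtained by setting $\kappa$ to zero on the squares $I^2$, $I\in\pi$. Since
\[
A^\pi_{ij}=\tfrac12\sum_{k,l}\sgn(l-k)\,x^i_kx^j_l,
\]
the variable $A^\pi_{ij}$ is the image of $\kappa_\pi$ under the isometry $\FH_i\otimes\FH_j\to L^2$ that sends $f\otimes g$ to $\int f\,\dif X^i\int g\,\dif X^j$.

\begin{lemma}\label{kernel}
Let $i\ne j$.
\begin{enumerate}
\item[(a)] For every partition $\pi$,
\[
\iint|\Box(\kappa-\kappa_\pi)|^2\,\dif J_i\,\dif J_j\ge\frac{H^2}4\sum_{I\in\pi}\En_{ij}(I).
\]
In particular, $\iint|\Box\kappa|^2\,\dif J_i\,\dif J_j\ge\frac{H^2}4\En_{ij}([0,T])$.
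\item[(b)] $\psi_T\in\FH_i\otimes\FH_j$ if and only if $\kappa\in\FH_i\otimes\FH_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $a<a'<b<b'$, with $a',b$ interior to a cell $I$. Writing $\epsilon=\1_I(a)$ and $\epsilon'=\1_I(b')$, we have
\[
\Box(\kappa-\kappa_\pi)=\tfrac12(\epsilon'+1-\epsilon\epsilon'+\epsilon)\ge\tfrac12 .
\]
For the other crossing order, antisymmetry gives a value at most $-\frac12$. Now apply Lemma~\ref{crossing}(a). The last assertion is the case of a single cell.

(b) Indicators of half-lines are bounded multipliers on the Sobolev spaces of order in $(0,\frac12)$ \citep{Str}. By \eqref{inner} and \eqref{ltwo}, multiplication by $\1_{[0,r]}$ is therefore bounded on $\FH_i$, uniformly in $r$. For $z\in\mathbb C$,
\[
e^{zt}=e^{zT}-z\int_0^Te^{zr}\1_{[0,r]}(t)\,\dif r,
\]
so multiplication by $e^{zt}$ is bounded, and it has the bounded inverse $e^{-zt}$. Thus $\psi_T\in\FH_i\otimes\FH_j$ if and only if the indicator of the triangle belongs to this space. That indicator is $\frac12\1_{[0,T]^2}-\kappa$.
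\end{proof}

\section{The moments of the iterated integrals}\label{moments}

In this section we prove Proposition~\ref{key}, using Lemmas~\ref{algebra} and~\ref{discrete} from the Appendix. We work in the tensor algebra generated by $e_1,\dots,e_d$. Put $P_k=\exp(\sum_ix^i_ke_i)$, and write $k\in K$ when $I_k\subset K$. By Chen's identity, $S^w_K$ is the coefficient of $w$ in the ordered product
\[
S_K=\prod_{k\in K}P_k .
\]
An empty product equals $1$.

\medskip
\noindent\textbf{Proof of Proposition~\ref{key}:}
If $w$ consists of $r\ge1$ copies of the letter $i$, then $S^w_K=X^i(K)^r/r!$. Since $\sn{X^i(K)}\le1$, Lemma~\ref{algebra} gives
\begin{equation}\label{pure}
\sn{S^w_K}\le C,\qquad [S^w_K]\le Cv_i(K).
\end{equation}
In particular the proposition holds for $N=1$. Assume that it holds for words of length less than $N$. Let $w$ be a mixed word of length $N$, and put $F=S^w_K$.

Fix a letter $j$ occurring in $w$, say $\nu\ge1$ times. Write $\partial_k=\partial/\partial x^j_k$ and $\nabla_{kl}=\partial_l-\partial_k$. For $k<l$, let $K_{kl}=I_k\cup\dots\cup I_l$. Set
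\begin{equation}\label{notation}
J_{kl}=J_{lk}=J_j(I_k\times I_l),\qquad q(I)=\En(I)+\sum_{i\ne j}v_i(I).
\end{equation}
The function $q$ increases with $I$.

\smallskip
\emph{Step 1: integration by parts.}
Let $c_{kl}=\E[x^j_kx^j_l]$. By \eqref{inner}, $c_{kl}=-J_{kl}$ for $k\ne l$. For $k\in K$, let $b_k$ be the $J_j$-mass of the chords joining $I_k$ to $\R\setminus K$. By \eqref{variance},
\begin{equation}\label{rows}
c_{kk}=b_k+\sum_{l\in K,\,l\ne k}J_{kl},\qquad
\sum_{k\in K,\,l\notin K}J_{kl}\le\sum_{k\in K}b_k=v_j(K).
\end{equation}
The polynomial $F$ is homogeneous of degree $\nu$ in the variables $x^j_k$, so $\nu F=\sum_{k\in K}x^j_k\partial_kF$. For any polynomial $G$, Gaussian integration by parts gives
\[
\nu\,\E[FG]=\sum_{k\in K}\sum_{l=1}^nc_{kl}\,\E\big[G\,\partial_k\partial_lF+\partial_kF\,\partial_lG\big].
\]
Substituting \eqref{rows}, and using $\partial_lF=0$ for $l\notin K$, we obtain
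\begin{align}
\nu\,\E[FG]={}&\sum_{k,l\in K,\ k<l}J_{kl}\,\E\big[G\,\nabla_{kl}^2F+\nabla_{kl}F\,\nabla_{kl}G\big]\notag\\
&+\sum_{k\in K}b_k\,\E\big[G\,\partial_k^2F+\partial_kF\,\partial_kG\big]
-\sum_{k\in K,\ l\notin K}J_{kl}\,\E\big[\partial_kF\,\partial_lG\big].\label{ibp}
\end{align}

\emph{Step 2: cancellation.}
We claim that, for $r\in\{1,2\}$,
\begin{equation}\label{cancel}
[\nabla_{kl}^rF]\le Cq(K_{kl})\quad(k<l\text{ in }K),\qquad
[\partial_k^rF]\le Cq(K)\quad(k\in K).
\end{equation}
Let a superscript $\circ$ mean that all variables $x^i_k$ with $i\ne j$ are set to zero. For a grid interval $I$ we have $S_I^\circ=\exp(X^j(I)e_j)$. The difference $S_I-S_I^\circ$ retains exactly the words that contain a letter other than $j$. Each such word is either mixed or a power of a letter $i\neq j$. The induction hypothesis and \eqref{pure} therefore give
\begin{equation}\label{small}
\big[(S_I-S_I^\circ)^u\big]\le Cq(I)\qquad\text{for }|u|<N .
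\end{equation}
Also, each nonzero coefficient of $P_k-P_k^\circ$, or of one of its $\partial_k$-derivatives, is a monomial divisible by some $x^i_k$ with $i\ne j$. For words of length at most $N$, Lemma~\ref{algebra} bounds the norm $[\,\cdot\,]$ of such a coefficient by $Cq(I_k)$.

Write $S_K=LP_kMP_lR$, where $L,M,R$ are the products over the cells of $K$ before $I_k$, between $I_k$ and $I_l$, and after $I_l$. The operator $\nabla_{kl}$ annihilates
\[
P_k^\circ M^\circ P_l^\circ=\exp\big(X^j(K_{kl})e_j\big).
\]
Consequently,
\[
\nabla_{kl}^rS_K=L\,\nabla_{kl}^r\Big\{(P_k-P_k^\circ)MP_l+P_k^\circ(M-M^\circ)P_l+P_k^\circ M^\circ(P_l-P_l^\circ)\Big\}R .
\]
Expand the derivatives and take the coefficient of $w$. The result is a sum of at most $C$ products of five coefficients. The derivatives act only on the factors indexed by $k$ and $l$, and a differentiated factor has zero coefficient at the empty word. Hence the coefficients taken from the other three factors belong to words of length less than $N$.

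All five coefficients thus have $\sn{\cdot}\le C$. The one taken from the difference has $[\,\cdot\,]\le Cq(K_{kl})$, by \eqref{small} and the observation following it. Lemma~\ref{algebra} now gives the first bound in \eqref{cancel}.

For the second, write $S_K=LP_kR$, where $R$ is now the product over the cells after $I_k$. Since $w$ is mixed, $F$ is also the coefficient of $w$ in
\[
S_K-S_K^\circ=(L-L^\circ)P_kR+L^\circ(P_k-P_k^\circ)R+L^\circ P_k^\circ(R-R^\circ).
\]
Apply $\partial_k^r$ and estimate the products in the same way.

\smallskip
\emph{Step 3: closing the induction.}
If $\sn{G}\le1$, then $\sn{\partial_kG}\le1$ and $\sn{\nabla_{kl}G}\le2$. By \eqref{rows}, \eqref{ibp}, \eqref{cancel} and Lemma~\ref{discrete},
\[
[F]\le C\Big(\sum_{k,l\in K,\ k<l}J_{kl}\,q(K_{kl})+v_j(K)q(K)\Big)\le C\,\En(K).
\]

It remains to bound $\sn{F}$. For any $i$ and any $k\in K$, the derivative $\partial F/\partial x^i_k$ is the coefficient of $w$ in $L(\partial P_k/\partial x^i_k)R$. Again only words of length less than $N$ are taken from $L$ and $R$, so $\sn{\partial F/\partial x^i_k}\le C$. Thus $\sn{F}\le\max(\|F\|_{L^2},C)$. Since $\En(K)\le1$,
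\[
\|F\|_{L^2}^2\le[F]\,\sn{F}\le C\max(\|F\|_{L^2},C).
\]
This bounds $\|F\|_{L^2}$, and hence $\sn{F}$, by a constant depending only on $N$ and $d$.
\hfill$\Box$

\section{The existence of the canonical rough path}\label{existence}

\noindent\textbf{Proof of Theorem~\ref{main}:}
Multiplying all clocks by $c>0$ multiplies $X$ by $c^H$ in law and multiplies $\En$ by $c^{4H}$. We use this to meet the normalization in Proposition~\ref{key}.

\smallskip
\emph{(i) implies (iv) and \eqref{rate}.}
Normalize the clocks on $U=[0,T]$. Let $\pi'$ refine $\pi$, and compute both norms in the variables of $\pi'$. By the chain rule, a polynomial in the variables of $\pi$ has the same norm $\sn{\cdot}$ for both partitions. Chen's identity gives
\[
S^{\pi'}_{0,T}-S^\pi_{0,T}=\sum_{I=[s,t]\in\pi}S^{\pi'}_{0,s}\big(S^{\pi'}_{s,t}-S^\pi_{s,t}\big)S^\pi_{t,T}.
\]
The coefficient of a word $u$ in the middle factor vanishes unless $u$ is mixed. By the shuffle identity, $S^{\pi,u}_{s,t}$ is the average of $S^{\pi',u'}_{s,t}$ over the permutations $u'$ of $u$. Proposition~\ref{key} therefore gives
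\[
\big[S^{\pi',u}_{s,t}-S^{\pi,u}_{s,t}\big]\le C\En(I)\qquad\text{for }|u|\le|w|.
\]
The coefficients of the outer factors have $\sn{\cdot}\le C$. For $F=S^{\pi',w}_{0,T}-S^{\pi,w}_{0,T}$, Lemma~\ref{algebra} now yields
\[
\E[F^2]\le[F]\,\sn{F}\le C\sum_{I\in\pi}\En(I).
\]
The right side tends to zero with $|\pi|$ by dominated convergence, since the diagonal is $\mu_i\otimes\mu_j$-null. Comparing two partitions with their common refinement proves (iv). Letting $|\pi'|\to0$ gives the first bound in \eqref{rate}.

In particular, $\kappa_\pi$ is Cauchy in $\FH_i\otimes\FH_j$ for $i\ne j$. Its pointwise limit is $\kappa$, so $\kappa\in\FH_i\otimes\FH_j$ and $A_{ij}$ is the image of $\kappa$. Lemma~\ref{kernel}(a) gives the second bound in \eqref{rate}.

\smallskip
\emph{(i) is equivalent to (ii).}
We have just seen that (i) implies $\kappa\in\FH_i\otimes\FH_j$ for all $i\neq j$. The converse follows from \eqref{tensor} and Lemma~\ref{kernel}(a). Now use Lemma~\ref{kernel}(b).

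\smallskip
\emph{(i) implies (v).}
Put $\theta(I)=m(I)+\En(I)^{1/(4H)}$. For a grid interval $K$, apply Proposition~\ref{key} with $U=K$ after multiplying the clocks by $1/\theta(K)$. This gives
\[
\|S^{\pi,w}_K\|_{L^2}\le C\,\theta(K)^{H|w|}.
\]
There is a clock $\tau$ with $\theta([s,t])\le\tau(t)-\tau(s)$. If $H\le\frac14$, then $\theta$ is superadditive and we take $\tau(t)=\theta([0,t])$. If $H>\frac14$, we take $\tau(t)=Cm([0,t])$, by \eqref{above}.

Let $\tau^\pi$ be the piecewise linear interpolation of $\tau$. For $s<t$ in one cell $I$ we have $S^\pi_{s,t}=\exp\big(\frac{t-s}{|I|}X(I)\big)$. A general interval is the union of a grid interval and at most two such pieces. Chen's identity and hypercontractivity thus give, for all $s<t$ and $r<\infty$,
\[
\|S^{\pi,w}_{s,t}\|_{L^r}\le C\big(\tau^\pi(t)-\tau^\pi(s)\big)^{H|w|},
\]
with $C$ independent of $\pi$.

Fix $\alpha\in(1/p,H)$. Apply Kolmogorov's criterion for paths in the free nilpotent group \citep[Appendix A]{FVbook}, in the time variable $\tau^\pi$. It provides random variables $\Gamma_\pi$, bounded in $L^2$, such that
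\begin{equation}\label{holder}
|S^{\pi,w}_{s,t}|\le\Gamma_\pi\big(\tau^\pi(t)-\tau^\pi(s)\big)^{\alpha|w|},\qquad s<t,\quad 1\le|w|\le\lfloor p\rfloor .
\end{equation}

Fix $s<t$. The coefficients of $S^{\pi\cup\{s,t\}}_{s,t}$ converge in $L^2$, by the proof of (iv) on $[s,t]$. Those of $S^\pi_{s,t}$ have the same limits. Indeed, both are obtained from $S^\pi_K$, where $K$ is the largest grid interval in $[s,t]$, by multiplying on each side by a factor that tends to $1$ in every $L^r$. Since $\tau^\pi\to\tau$ uniformly, \eqref{holder} turns this pointwise convergence into
\[
\Delta:=\max_{|w|\le\lfloor p\rfloor}\ \sup_{s<t}\big|S^{\pi,w}_{s,t}-S^{\pi',w}_{s,t}\big|\longrightarrow0
\]
in probability as $|\pi|,|\pi'|\to0$. For every partition $(u_k)$ of $[0,T]$, \eqref{holder} also gives
\[
\sum_k\big|S^{\pi,w}_{u_k,u_{k+1}}-S^{\pi',w}_{u_k,u_{k+1}}\big|^{p/|w|}
\le C\,\Delta^{(p-1/\alpha)/|w|}\,(\Gamma_\pi+\Gamma_{\pi'})^{1/(\alpha|w|)}\,\tau(T).
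\]
The lifts are therefore Cauchy in probability in the complete space of geometric $p$-rough paths, which proves (v).

\smallskip
\emph{The remaining implications.}
Each of (iv) and (v) implies (iii). Assume (iii), and let $\pi_n$ be the sequence given for a pair $i\ne j$. The Paley--Zygmund inequality and hypercontractivity give
\[
\mathbb P\big(|A^{\pi}_{ij}|\ge\tfrac12\|A^\pi_{ij}\|_{L^2}\big)\ge c
\]
for an absolute constant $c>0$. Tightness therefore implies that $\|A^{\pi_n}_{ij}\|_{L^2}=\|\kappa_{\pi_n}\|_{\FH_i\otimes\FH_j}$ is bounded. By \eqref{tensor} and Fatou's lemma, $\iint|\Box\kappa|^2\,\dif J_i\,\dif J_j<\infty$. Lemma~\ref{kernel}(a) gives (i).
\hfill$\Box$

\section{Critical Hurst parameters and the least squares estimator}\label{applications}

\noindent\textbf{Proof of Theorem~\ref{clocks}:}
(i) Finiteness for $H>\frac14$ is \eqref{above}. The energy and the affinity are unchanged by a common reparametrization of time. When both clocks are multiplied by $c$, they are multiplied by $c^{4H}$ and $c$ respectively. We may therefore assume that $\mu_1+\mu_2$ is Lebesgue measure on $[0,1]$.

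Let $f,g$ be the densities of $\mu_1,\mu_2$, and let $f_r(s),g_r(s)$ be their averages over $[s,s+r]$. Then
\[
\En=\int_0^1r^{4H-2}\int_0^{1-r}\big(f_r(s)g_r(s)\big)^{2H-1}\big(f(s)g(s+r)+g(s)f(s+r)\big)\,\dif s\,\dif r .
\]
For $\delta\in(0,1)$, choose a continuous function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,\delta/2]$ and to $1$ on $[\delta,\infty)$. Write $\En=\En'+\En''$ by inserting $\chi(f_r\wedge g_r)$ and $1-\chi(f_r\wedge g_r)$ in the integrand.

We have $\En'=\int_0^1r^{4H-2}\Phi(r,H)\,\dif r$, where $\Phi$ is bounded in terms of $\delta$. As $r\to0$, both $f_r$ and $f(\cdot+r)$ converge to $f$ in measure, and likewise for $g$. By bounded convergence,
\[
\Phi(r,H)\to\Phi_0(H_0):=2\int_0^1\chi(f\wedge g)(fg)^{2H_0}\,\dif s\qquad\text{as }(r,H)\to(0,H_0).
\]
If the clocks are not mutually singular, then $\Phi_0(H)>0$ for small $\delta$, and so $\En'=\infty$ whenever $H\le\frac14$.

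For $H>\frac14$, the measure $(4H-1)r^{4H-2}\,\dif r$ is a probability on $[0,1]$, and it concentrates at $0$ as $H\downarrow\frac14$. Hence $(4H-1)\En'\to\Phi_0(\frac14)$.

To bound $\En''$, consider the pairs in \eqref{energy} with $2^{-n}<|t-s|\le2^{1-n}$, where $n\ge1$. Each pair is separated by one of the $2^n-1$ points $c\in2^{-n}\mathbb Z\cap(0,1)$. Put $x=|\phi_1(s)-\phi_1(c)|$ and $y=|\phi_2(t)-\phi_2(c)|$. The integrand of $\En''$ is at most $(xy)^{2H-1}$. It vanishes unless $x\vee y\le2^{1-n}$ and $x\wedge y\le\delta2^{1-n}$. Thus, for $H\in(\frac14,\frac12)$,
\[
\En''\le C\delta^{2H}\sum_{n\ge1}2^{n(1-4H)}\le\frac{C\delta^{1/2}}{4H-1},
\]
with $C$ absolute. Letting $H\downarrow\frac14$ and then $\delta\downarrow0$ gives the limit $2\int_0^1\sqrt{fg}\,\dif s$.

\smallskip
In the rest of the proof we use \eqref{tree} with the dyadic intervals.

(ii) Self-similarity gives $D_{12}(I)=v_1(I)v_2(I)D_{12}([0,1])$. Therefore
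\[
\En=D_{12}([0,1])\sum_{n\ge0}\Big((p_1p_2)^{2H}+\big((1-p_1)(1-p_2)\big)^{2H}\Big)^n,
\]
and $0<D_{12}([0,1])<\infty$ by Lemma~\ref{crossing}(c).

\smallskip
(iii) For a dyadic interval $I$ of length $2^{-n}$, let $Q_I$ be the product of the $n$ factors $W/2$ along the branch leading to $I$. We use the following case of the theorems of \citet{KP}. For lognormal weights with $\E W=1$ and $\E[W\log_2W]<1$, the sums $\sum_{|I|=2^{-n}}Q_I$ converge almost surely to a strictly positive variable $Y$ with mean $1$. The limiting measure has no atoms, and $\mu(I)=Q_IY_I$, where $Y_I$ is the copy of $Y$ built from the weights below $I$. In our parametrization, $\E[W\log_2W]$ equals the parameter of the clock.

Put $\widetilde W=2(W^1W^2/4)^{2H}$ and $\widetilde Q_I=(Q^1_IQ^2_I)^{2H}$. Then $\widetilde Q_I$ is the product of the factors $\widetilde W/2$ along the branch, and
\[
\log_2\E\widetilde W=1-4H-2\beta H(1-2H).
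\]
This expression vanishes at $H_c$ and is negative on $(H_c,\frac12)$. Since $\E[Y^{2H}]\le1$,
\[
\E\sum_{|I|=2^{-n}}v_1(I)v_2(I)\le(\E\widetilde W)^n .
\]
By \eqref{tree}, $\En$ has finite expectation when $H>H_c$.

Now let $H=H_c$. The weight $\widetilde W$ is lognormal, with mean $1$ and parameter $4H_c^2\beta<1$. Hence $M_n=\sum_{|I|=2^{-n}}\widetilde Q_I$ has a strictly positive limit almost surely. For $|I|=2^{-n}$ we have $D_{12}(I)=\widetilde Q_ID_I$, where $D_I$ has the law of $D=D_{12}([0,1])>0$ and is independent of the first $n$ generations. Conditioning on these generations and applying Markov's inequality gives, for $\epsilon>0$,
\begin{align*}
\mathbb P\Big(\sum_{|I|=2^{-n}}D_{12}(I)<\frac{\epsilon M_n}2\Big)
&\le\mathbb P\Big(\sum_{|I|=2^{-n}}\widetilde Q_I\1_{\{D_I<\epsilon\}}>\frac{M_n}2\Big)\\
&\le2\,\mathbb P(D<\epsilon).
\end{align*}
On $\{\En<\infty\}$, the event on the left almost surely occurs for all large $n$. Fatou's lemma gives $\mathbb P(\En<\infty)\le2\,\mathbb P(D<\epsilon)$, which tends to zero with $\epsilon$.

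Finally, \eqref{energy} shows that finiteness for one value of $H$ implies finiteness for all larger values. So $\En=\infty$ almost surely for $H<H_c$ as well.

\smallskip
(iv) For $n\ge1$, let $\mu_i$ give a fraction $p_{i,n}$ of the mass of each dyadic interval of length $2^{1-n}$ to its left half, where
\[
p_{i,n}=\frac1{n+1}\ \text{ if }n\equiv i\pmod d,\qquad p_{i,n}=\frac n{n+1}\ \text{ otherwise}.
\]
Every dyadic interval of length $2^{-n}$ has mass in $(0,\frac1{n+1}]$, so the $\mu_i$ are clocks. For $i\neq j$,
\[
\sum_{|I|=2^{-n}}v_i(I)v_j(I)=\prod_{k=1}^n\Big((p_{i,k}p_{j,k})^{2H}+\big((1-p_{i,k})(1-p_{j,k})\big)^{2H}\Big).
\]
Every factor is at most $2$, and the factors with $k\equiv i\pmod d$ are at most $2(k+1)^{-2H}$. For every $H>0$ the products decay faster than geometrically, and \eqref{tree} gives $\En<\infty$.
\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{estimator}:}
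(i) Put $V^\pi_t=\int_0^tZ^\pi_s\,\dif s$, so that $Z^\pi=\zeta^\pi-\gamma V^\pi$. Integration by parts gives
\[
\int_0^T\bar Z^\pi_t\,\dif\zeta^\pi_t
=\tfrac12|\zeta_T|^2+\mathrm{i}A^\pi_{12}-\bar\gamma\,\bar V^\pi_T\zeta_T+\bar\gamma\int_0^T\bar Z^\pi_t\zeta^\pi_t\,\dif t .
\]
As $|\pi|\to0$, we have $\zeta^\pi_t\to\zeta_t$ and $Z^\pi_t\to Z_t$ in $L^4$, uniformly in $t$. Every term except the area therefore converges in $L^2$. The claim follows from Theorem~\ref{main}.

\smallskip
(ii) By periodicity and Lemma~\ref{crossing}(c), $\En([0,n])<\infty$ for all $n$. Take two-sided fBms and extend the measures $\mu_i$ periodically to $\R$. The segments $(X_{k+t}-X_k)_{0\le t\le1}$, $k\in\mathbb Z$, form a stationary Gaussian sequence. Let $\mathcal G_k$ be the real Gaussian Hilbert space spanned by the $k$th segment. By \eqref{inner}, and by \eqref{ltwo} on unit intervals,
\begin{equation}\label{correlation}
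|\langle u,u'\rangle|\le\rho(k-l)\|u\|\,\|u'\|\quad(u\in\mathcal G_k,\ u'\in\mathcal G_l),
\end{equation}
where $\rho(k)=C(1+|k|)^{2H-2}$ is summable. In particular the sequence of segments is ergodic.

We treat the denominator as in \citet{CHW} and \citet{AACZ}. Put $Y_t=\int_{-\infty}^te^{-\gamma(t-s)}\dif\zeta_s$, so that $Z_t=Y_t-e^{-\gamma t}Y_0$. The ergodic theorem gives
\begin{equation}\label{denominator}
\frac1n\int_0^n|Z_t|^2\,\dif t\longrightarrow\E\int_0^1|Y_t|^2\,\dif t\in(0,\infty)\qquad\text{almost surely}.
\end{equation}

For the numerator, use partitions that contain the integers. Passing to the limit gives $\Xi_n=\sum_{0\le l\le k<n}\xi_{k,l}$. Here $\xi_{k,k}$ is the copy of $\Xi_1$ built from the $k$th segment. For $l<k$, $\xi_{k,l}$ is the centered version of
\[
e^{-\bar\gamma(k-l-1)}\int_k^{k+1}e^{-\bar\gamma(t-k)}\,\dif\zeta_t\int_l^{l+1}e^{-\bar\gamma(l+1-s)}\,\dif\bar\zeta_s .
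\]
Fix $z\in\mathbb C$. Then $\eta_{k,l}=\operatorname{Re}(z\xi_{k,l})$ is the double Wiener--It\^o integral of some $g_{k,l}\in\mathcal G_k\otimes\mathcal G_l$ with $\|g_{k,l}\|\le Ce^{-\lambda(k-l)}$. By \eqref{correlation},
\[
|\E[\eta_{k,l}\eta_{k',l'}]|\le Ce^{-\lambda(k-l)-\lambda(k'-l')}\big(\rho(k-k')+\rho(k-l')\big).
\]
For fixed $k$, this bound is summable over the other three indices. By stationarity and dominated convergence, $n^{-1}\operatorname{Var}\operatorname{Re}(z\Xi_n)$ has a finite limit. Hypercontractivity gives $\E|\Xi_n|^4\le Cn^2$, so $\Xi_n/n\to0$ almost surely by the Borel--Cantelli lemma. With \eqref{denominator}, this proves strong consistency.

Let $u$ belong to the Gaussian Hilbert space of $X$, and let $u_k$ be its orthogonal projection on $\mathcal G_k$. By \eqref{correlation}, with sums over $0\le k<n$,
\[
\sum_k\|u_k\|^2=\Big\langle u,\sum_ku_k\Big\rangle\le C\|u\|\Big(\sum_k\|u_k\|^2\Big)^{1/2}.
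\]
Thus $\sum_k\|u_k\|^2\le C\|u\|^2$. If $g_n$ is the symmetrization of $\sum_{0\le l\le k<n}g_{k,l}$, it follows that
\[
|\langle g_n,u\otimes u\rangle|\le C\sum_{0\le l\le k<n}e^{-\lambda(k-l)}\|u_k\|\,\|u_l\|\le C\|u\|^2 .
\]
So $g_n$ has bounded operator norm, and its contraction satisfies
\[
\|g_n\otimes_1g_n\|\le C\|g_n\|\le C\sqrt n=o(n).
\]
Double Wiener--It\^o integrals whose variances converge and whose contractions tend to zero are asymptotically Gaussian \citep{NP}. This applies to $n^{-1/2}\operatorname{Re}(z\Xi_n)$ for every $z$. The Cram\'er--Wold device, \eqref{denominator} and Slutsky's theorem complete the proof.
\hfill$\Box$

\section{Appendix}

We keep the setting of Proposition~\ref{key}. By \eqref{ltwo}, the Gaussian vector $(x^i_k)$ is nondegenerate, so polynomials may be identified with the random variables they define.

\begin{lemma}\label{algebra}
For polynomials $F,F'$ of degree at most $N$ and any grid interval $K$,
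\[
\sn{FF'}\le C_N\sn{F}\sn{F'},\qquad [FF']\le C_N[F]\,\sn{F'},\qquad [X^i(K)]\le2v_i(K).
\]
\end{lemma}

\begin{proof}
A nonzero derivative of $FF'$ has order at most $2N$. It is a sum of at most $2^{2N}$ products of a derivative of $F$ and a derivative of $F'$. H\"older's inequality and hypercontractivity give the first bound.

Let $\Pi_r$ be the orthogonal projection onto polynomials of degree at most $r$, with $\Pi_r=0$ for $r<0$. A partial derivative lowers the order of a Wiener chaos by one, so $\partial^\alpha\Pi_r=\Pi_{r-|\alpha|}\partial^\alpha$. Hence $\sn{\Pi_rG}\le\sn{G}$, and
\[
|\E[FF'G]|=|\E[F\cdot F'\,\Pi_{2N}G]|\le[F]\,\sn{F'\,\Pi_{2N}G}\le C_N[F]\,\sn{F'}\sn{G}.
\]
This is the second bound.

For the third, Gaussian integration by parts gives
\[
\E[X^i(K)G]=\sum_l\langle\1_K,\1_{I_l}\rangle_{\FH_i}\,\E[\partial G/\partial x^i_l].
\]
Since $\sum_l|\1_{I_l}(b)-\1_{I_l}(a)|\le2$ almost everywhere, \eqref{variance} and \eqref{inner} show that $\sum_l|\langle\1_K,\1_{I_l}\rangle_{\FH_i}|\le2v_i(K)$.
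\end{proof}

\begin{lemma}\label{discrete}
With the notation \eqref{notation}, every grid interval $K$ satisfies
\[
v_j(K)q(K)+\sum_{k,l\in K,\ k<l}J_{kl}\,q(K_{kl})\le5\,\En(K).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{crossing}(b) and $v_j(K)\le1$ give $v_j(K)q(K)\le2\En(K)$. In the sums below, all cell indices belong to $K$.

Fix $i\ne j$. For $a\in I_k$ and $b\in I_l$, subadditivity of $x\mapsto x^{2H}$ gives
\[
v_i(K_{kl})\le v_i(I_k)+v_i([a,b])+v_i(I_l).
\]
Since $\sum_{l\ne k}J_{kl}\le v_j(I_k)$, it follows that
\[
\sum_{k<l}J_{kl}\,v_i(K_{kl})\le\sum_kv_i(I_k)v_j(I_k)+\int_{[a,b]\subset K}v_i([a,b])\,J_j(\dif a,\dif b).
\]
The sum on the right is at most $\En_{ij}(K)$, by Lemma~\ref{crossing}(b). By \eqref{variance}, $v_i([a,b])$ is the $J_i$-mass of the chords that cross $(a,b)$. The integral is therefore at most $H^2\En_{ij}(K)$, by Lemma~\ref{crossing}(a). Summing over $i\ne j$ gives a contribution of at most $2\En(K)$.

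It remains to bound $\sum_{k<l}J_{kl}\En(K_{kl})$. Let $\En_r$ be the part of the integrals defining $\En(K)$ in which $s\in I_r$. Then $\sum_r\En_r=\En(K)$ and $\En(K_{kl})\le\sum_{r=k}^l\En_r$.

If $k\le r\le l$ and $k<l$, a chord from $I_k$ to $I_l$ lies in $K$ and passes over an endpoint of $I_r$. By \eqref{marginal}, the chords in $K$ that pass over a given point have $J_j$-mass at most $\frac12v_j(K)\le\frac12$. Hence
\[
\sum_{k<l}J_{kl}\,\En(K_{kl})\le\sum_r\En_r\sum_{k\le r\le l,\ k<l}J_{kl}\le\En(K).
\]
Adding the three contributions proves the lemma.
\end{proof}

\end{document}
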